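# ON OPTIMAL ERROR EXPONENTS OF RANDOM OBSERVATION PROCESSES

Claude

*Autonomous unpublished manuscript*

## Summary

Yamazoe [1], [2] showed that observations drawn at random from dyadic cells find a root or the global maximum of a regression function, without the unimodality used by Kiefer and Wolfowitz [3]. This paper asks how small the probability of failure can be when no shape or smoothness is known. A procedure returns a distribution on the domain. It fails if the mean of the regression function under that distribution is more than $\varepsilon$ below the essential maximum.

Our process spreads a fraction $1-\lambda$ of its $n$ observations evenly over dyadic cubes, and gives each remaining observation to the cube with the highest current mean. For every bounded measurable regression function with sub-Gaussian errors, it fails with exponentially small probability, and the exponent has an explicit lower bound. For normal errors and continuous functions with a unique maximum point we prove the following.

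- The bound is exact whenever failure is possible. If $\lambda\le 1/2$, no sequential procedure can raise the exponent for one function and one $\varepsilon$ without lowering it for another pair.
- Every consistent procedure is matched or beaten by a single one of these processes, in the worst case over classes defined by lower bounds on the volumes of near-optimal sets. This holds for all such classes and tolerances at once.
- Consistent procedures with a fixed design, or with a design converging to the maximum point as in [2], have exponent zero. For convergent designs we find the best worst-case subexponential rate, with its constant.

A second process estimates every continuous regression function uniformly, with exponentially small error probability under sub-Gaussian errors. No fixed design can do this.

The information bound used below goes back to Bahadur [4] and Chernoff [5]. For selecting one of finitely many treatments, exponents are known up to constant or logarithmic factors [6], [7], the minimax exponent has a variational description [8], and in general no procedure is uniformly best [9]. For infinitely many Bernoulli treatments without geometry, the best failure probability is $\exp\{-\Theta(n/\log^2 n)\}$ [10]. On a continuum, the exact constants known to us require known smoothness; see [11] for fixed designs and [12] for stopping rules. For finitely many treatments our sampling rule is the explore-first greedy rule of Li, Fan and Hong [13], and the level $c$ in Lemma 2 adapts their boundary-crossing argument.

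## 1. Notation and definitions

Let $X=[0,1]^d$, with Lebesgue measure $\mu$. An observation at $x$ has law $F_x$, Borel in $x$, with mean $M(x)$. We assume throughout that $M$ is bounded and that, for some $\sigma>0$,

$$\int e^{\theta\{y-M(x)\}}dF_x(y)\le e^{\theta^2\sigma^2/2}\qquad\text{for all }\theta\text{ and }x. \tag{1}$$

The *normal case* is $F_x=N(M(x),\sigma^2)$ with $\sigma$ fixed. Competing procedures may know $\sigma$; ours do not use it.

The *cubes of order $m$* are the $2^{md}$ dyadic cubes partitioning $X$. The function $M_m$ equals, on each of them, the average of $M$ there. To *observe a cube* is to choose a fresh uniform point $x$ in it and draw $y$ from $F_x$. Put

$$B=1+\sup M-\inf M,\qquad \tau^2=\sigma^2+B^2/4 .$$

By Hoeffding's lemma, an observation of a cube satisfies (1) about its own mean, with $\tau$ in place of $\sigma$.

Let $M^*=\operatorname{ess\,sup}M$ and $\Delta=\Delta_M=M^*-M$. For each $n$, a *procedure* chooses $x_1,\dots,x_n$ sequentially, possibly at random, and then returns a probability measure $\beta_n$ on $X$. A point estimate is the special case of a point mass. The loss and the *error exponent* are

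$$L_n=\int\Delta\,d\beta_n,\qquad e(M,\varepsilon)=\liminf_{n\to\infty}-\frac{2\sigma^2}{n}\log P_M\{L_n>\varepsilon\}.$$

Let $\mathcal C$ be the class of continuous functions on $X$ with a unique maximum point. A procedure is *consistent at $M$* if $L_n\to0$ in probability under $M$. It is *consistent* if this holds at every $M\in\mathcal C$.

Define

$$\Phi_M(\eta)=\int(\eta-\Delta)_+^2\,d\mu,\qquad I_\lambda(M,\varepsilon)=\min_{0\le\eta\le\varepsilon}\left\{(1-\lambda)\Phi_M(\eta)+\lambda(\varepsilon-\eta)^2\right\}. \tag{2}$$

Since $\Phi_M(\eta)>0$ for $\eta>0$, we have $I_\lambda(M,\varepsilon)>0$ whenever $0<\lambda<1$ and $\varepsilon>0$.

**The process.** Choose positive integers $K=2^{md}$ and $k$, depending on $n$, such that $r=n-kK>0$ and

$$K\to\infty,\qquad K\log n=o(n). \tag{3}$$

First observe each of the $K$ cubes of order $m$ exactly $k$ times. Then make $r$ *greedy steps*. Each of them observes the cube whose observations so far have the largest mean, ties being broken by a fixed order. Let $\beta_n$ be the empirical distribution of the last $r$ design points.

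When $r/n\to\lambda\in(0,1)$, we call this process $\Pi_\lambda$.

## 2. On $\sum_i\max_l S_i(l)^2/l$

We may draw in advance independent observations $(x_{ij},y_{ij})$, $j=1,2,\dots$, of each cube $Q_i$, and let the process read them in order. Put

$$S_i(l)=\sum_{j\le l}\{y_{ij}-M(x_{ij})\},\qquad U_i=\max_{1\le l\le n}\frac{S_i(l)^2}{l},\qquad U=\sum_{i=1}^K U_i .$$

Let $\bar M_i$ be the average of $M$ on $Q_i$, and let $\gamma=(\int|M-M_m|\,d\mu)^{1/2}$. By the martingale convergence theorem, $\gamma\to0$. Call $Q_i$ *regular* if the average of $|M-\bar M_i|$ on it is at most $\gamma$. At most $\gamma K$ cubes are irregular.

Let $W_i$ be the sum of $|M(x_{ij})-\bar M_i|$ over the observations of $Q_i$ that are actually read. Let $W$ be the sum of $W_i$ over the regular cubes.

LEMMA 1. *Under* (1) *and* (3), *for every $u>0$,*

$$\limsup_{n\to\infty}\frac{2\sigma^2}{n}\log P\{U\ge nu\}\le-u,\qquad \lim_{n\to\infty}\frac1n\log P\{W\ge nu\}=-\infty .$$

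PROOF. Let $0<\theta<1$ and let $\xi$ be an independent standard normal variable. By (1),

$$E\exp\frac{\theta S_i(l)^2}{2\sigma^2l}=E\exp\frac{\sqrt\theta\,\xi S_i(l)}{\sigma\sqrt l}\le Ee^{\theta\xi^2/2}=(1-\theta)^{-1/2}.$$

The $U_i$ are independent, so $Ee^{\theta U/2\sigma^2}\le(n/\sqrt{1-\theta})^K=e^{o(n)}$. Apply Markov's inequality and let $\theta\uparrow1$.

Each observation adds to $W$ an amount in $[0,B]$ whose conditional mean, given the past, is at most $\gamma$. Hence $Ee^{\theta W}\le(1+\gamma e^{\theta B})^n=e^{o(n)}$ for every $\theta>0$. This gives the second assertion. ∎

At each greedy step consider the largest of the current means, and let $c$ be the minimum of these $r$ numbers.

LEMMA 2. *Fix $\varepsilon>0$, and let $\eta$ be the point of $[0,\varepsilon]$ nearest to $M^*-c$. There are nonrandom numbers $\rho_n=o(n)$ such that $L_n>\varepsilon$ implies*

$$U\ge kK\,\Phi_M(\eta)+r(\varepsilon-\eta)^2-4\varepsilon W-\rho_n. \tag{4}$$

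Note. Every cube better than $c$ must at some time look as bad as $c$, which accounts for the first term. Every cube chosen must look as good as $c$, which accounts for the second.

PROOF. Put $c'=M^*-\eta$, $\theta=\varepsilon-\eta$ and $\theta_i=(\bar M_i-c')_+$. Both $\theta$ and $\theta_i$ lie in $[0,\varepsilon]$. If $\theta_i>0$ then $\eta>0$, so $c\le c'$. If $\theta>0$ then $c\ge c'$. We shall use

$$U_i\ge2tS_i(l)-t^2l\qquad(t\text{ real},\ 1\le l\le n). \tag{5}$$

If $Q_i$ is chosen in some greedy step, let $b_i=k+g_i$ be its number of observations just before the last such step. Otherwise put $g_i=0$ and $b_i=k$. Let

$$D_i=\sum_{k<j\le b_i}\{c'-M(x_{ij})\}.$$

We claim that

$$U_i\ge k\theta_i^2+2\theta D_i-\theta^2g_i-E_i, \tag{6}$$

where $E_i=4\varepsilon W_i$ for regular cubes and $E_i=k(\varepsilon^2+2\varepsilon B)$ for irregular cubes.

i) Let $Q_i$ be regular with $\theta_i>0$. At the step where the minimum $c$ is attained, $Q_i$ has some number $a_i\ge k$ of observations, and their mean is at most $c\le c'$. Thus $-S_i(a_i)\ge a_i\theta_i-W_i$. By (5) with $t=-\theta_i$,

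$$U_i\ge a_i\theta_i^2-2\theta_iW_i\ge k\theta_i^2-2\varepsilon W_i .$$

Also $D_i\le W_i$, because $c'<\bar M_i$. Hence (6) holds.

ii) Let $Q_i$ be any other cube. Then $k\theta_i^2$ is zero if $Q_i$ is regular, and at most $k\varepsilon^2$ otherwise. So (6) is immediate if $\theta g_i=0$.

Suppose $\theta g_i>0$. The first $b_i$ observations have mean at least $c\ge c'$. Let $A$ and $A'$ be the averages of $M(x_{ij})$ over $j\le k$ and over $k<j\le b_i$. Then

$$\frac{g_i}{b_i}S_i(b_i)\ge\frac{g_i}{b_i}\sum_{j\le b_i}\{c'-M(x_{ij})\}=D_i+T_i,\qquad T_i=\frac{kg_i}{b_i}(A'-A).$$

By (5) with $t=\theta g_i/b_i$,

$$U_i\ge2\theta D_i-\theta^2g_i-2\varepsilon|T_i| .$$

Since $kg_i/b_i\le\min(k,g_i)$, we have both $|T_i|\le W_i$ and $|T_i|\le kB$. This proves (6).

Now sum (6) over $i$. The functions $(M_m-c')_+$ and $(M-c')_+$ lie in $[0,\varepsilon]$ almost everywhere, so

$$k\sum_i\theta_i^2=kK\int(M_m-c')_+^2\,d\mu\ge kK\Phi_M(\eta)-2\varepsilon\gamma^2n .$$

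The sum of $c'-M$ over all greedy design points is $r(L_n-\eta)\ge r\theta$. The $D_i$ omit at most $K$ of these terms, each at most $B$. Hence $\sum D_i\ge r\theta-KB$. Finally, $\sum g_i\le r$. Therefore (4) holds with

$$\rho_n=2\varepsilon\gamma^2n+2\varepsilon KB+\gamma n(\varepsilon^2+2\varepsilon B).\qquad∎$$

## 3. Estimation of the maximum

THEOREM 1. *Let $M$ be bounded and measurable, let* (1) *hold, and let $0<\lambda<1$. Then $\Pi_\lambda$ satisfies*

$$e(M,\varepsilon)\ge I_\lambda(M,\varepsilon)>0\qquad\text{for every }\varepsilon>0. \tag{7}$$

*Suppose further that $\operatorname{ess\,sup}_{X\setminus G}M<M^*$ for every neighbourhood $G$ of a point $x_0$. Then, for every such $G$, the coordinatewise median $\bar x_n$ of $\beta_n$ lies outside $G$ with exponentially small probability.*

Note. The further condition is weaker than conditions (15) and (16) of [2].

PROOF. Let $\delta>0$. By Lemma 2, if $L_n>\varepsilon$ and $W<\delta n$, then

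$$U\ge n\{I_\lambda(M,\varepsilon)-4\varepsilon\delta-o(1)\},$$

with a nonrandom $o(1)$. Lemma 1 gives (7) on letting $\delta\downarrow0$.

For the second part we may take $G$ to be a box. If $\bar x_n\notin G$, then $\beta_n(X\setminus G)\ge1/2$. Almost surely this implies $L_n\ge\frac12(M^*-\operatorname{ess\,sup}_{X\setminus G}M)$, and (7) applies. ∎

The rest of this section concerns the normal case. For an arbitrary procedure and a function $M'$, let

$$w_n=E_{M'}\Big[\frac1n\sum_{t\le n}\delta_{x_t}\Big].$$

A weak limit point of $(w_n)$ is called a *limit design at $M'$*. One always exists, since $X$ is compact.

LEMMA 3. *Let a procedure be consistent at $M'\in\mathcal C$, whose maximum point is $x'$, and let $w_n\to w$ along a subsequence. If $M$ is continuous and $0<\varepsilon<\Delta_M(x')$, then*

$$e(M,\varepsilon)\le\limsup-\frac{2\sigma^2}{n}\log P_M\{L_n>\varepsilon\}\le\int(M-M')^2dw, \tag{8}$$

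*the upper limit being taken along that subsequence.*

PROOF. The chain rule and the data processing inequality for Kullback–Leibler information give, for any event $A$,

$$P_{M'}(A)\log\frac1{P_M(A)}\le\log2+\frac1{2\sigma^2}E_{M'}\sum_{t\le n}\{M(x_t)-M'(x_t)\}^2. \tag{9}$$

Under $M'$, consistency forces $\beta_n\to\delta_{x'}$ weakly in probability. So the event $A=\{\int\Delta_M\,d\beta_n>\varepsilon\}$ has $P_{M'}(A)\to1$, and (8) follows. ∎

COROLLARY. *In the normal case, let a procedure be consistent at every $M'\in\mathcal C$ whose maximum point $x'$ is interior. Suppose that either*

a) *its design does not depend on the observed values, or*

b) *$\delta_{x'}$ is a limit design at every such $M'$.*

*Then $e(M,\varepsilon)=0$ for every continuous $M$ and $0<\varepsilon<\max\Delta_M$.*

PROOF. In case a), fix a limit design $w$, which is common to all $M'$. Choose an interior point $x'$ with $\Delta_M(x')>\varepsilon$ and $w(\{x'\})=0$. Apply (8) to $M'=\max\{M,\ M^*+1-R|x-x'|\}$ and let $R\to\infty$.

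In case b), choose an interior $x'$ with $\Delta_M(x')>\varepsilon$ and apply (8) to $M'=M(x')-|x-x'|$. ∎

By the theorem of [2], the process given there falls under b).

THEOREM 2. *Consider the normal case.*

a) *Let $0<\lambda<1$, let $M$ be continuous, and let $0<\varepsilon<\max\Delta_M$. Then $\Pi_\lambda$ satisfies*

$$\lim_{n\to\infty}-\frac{2\sigma^2}{n}\log P_M\{L_n>\varepsilon\}=I_\lambda(M,\varepsilon). \tag{10}$$

b) *Let $0<\lambda\le1/2$. Suppose that a procedure has $e(M,\varepsilon)\ge I_\lambda(M,\varepsilon)$ for all $M\in\mathcal C$ and all $\varepsilon>0$. Then at every $M'\in\mathcal C$, with maximum point $x'$, its only limit design is*

$$(1-\lambda)\mu+\lambda\delta_{x'}, \tag{11}$$

*and it satisfies* (10) *for all $M$ and $\varepsilon$ as in* a). *Thus $\Pi_\lambda$ is admissible for the error exponent.*

PROOF. a) By Theorem 1, $\Pi_\lambda$ is consistent. Its first $kK$ points have mean distribution $\mu$, so $w_n$ converges to (11) at each $M'\in\mathcal C$.

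Choose $x'$ with $\Delta_M(x')=\varepsilon'>\varepsilon$, let $0\le\eta\le\varepsilon$, and put

$$M'=\max\{\min(M,M^*-\eta),\ M^*-\eta+R^{-1}-R|x-x'|\}.$$

This function has the unique maximum point $x'$. As $R\to\infty$, the right side of (8) tends to $(1-\lambda)\Phi_M(\eta)+\lambda(\varepsilon'-\eta)^2$. Let $\varepsilon'\downarrow\varepsilon$ and minimize over $\eta$. Together with (7), this proves (10).

b) The procedure is consistent because $I_\lambda>0$. By the argument just given, it suffices to prove that a limit design $w$ at $M'$ equals (11). Write $w=w'+\lambda_0\delta_{x'}$ with $w'(\{x'\})=0$.

Let $f\in\mathcal C$ and $0<\varepsilon<\Delta_f(x')$. For $T>0$, the hypothesis and (8) give

$$T^2I_\lambda(f,\varepsilon)=I_\lambda(Tf,T\varepsilon)\le\int(Tf-M')^2dw .$$

Letting $T\to\infty$, we get $I_\lambda(f,\varepsilon)\le\int f^2dw$. Both sides are continuous in $f$ and $\varepsilon$, and $\mathcal C$ is uniformly dense in the continuous functions. So the inequality holds for every continuous $f$ with $\varepsilon=\Delta_f(x')>0$.

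Take $f=\min\{g,\ -s+R|x-x'|\}$, where $g\ge0$ is continuous and $s>0$. Substitute $t=\max f-\eta$ in (2) and let $R\to\infty$. We obtain

$$\min_{t\in\mathbb R}\Big\{(1-\lambda)\int(g-t)_+^2d\mu+\lambda(t+s)^2\Big\}\le\int g^2dw'+\lambda_0s^2. \tag{12}$$

First let $g\ne0$ and $s=\lambda^{-1}(1-\lambda)\int g\,d\mu$. The convex function in braces then has its minimum at $t=0$. By Schwarz's inequality, $s^2\le\lambda^{-2}\mu\{g>0\}\int g^2d\mu$. Hence

$$\int g^2dw'\ge\big(1-\lambda-\lambda^{-2}\mu\{g>0\}\big)\int g^2d\mu .$$

By a partition of unity, every nonnegative continuous function is a finite sum of functions $g^2$ whose supports have arbitrarily small measure. Therefore $w'\ge(1-\lambda)\mu$, and in particular $\lambda_0\le\lambda$.

Next let $g=1$. Then (12) reads

$$\lambda(1-\lambda)(1+s)^2\le1-\lambda_0+\lambda_0s^2\qquad(s>0).$$

Large $s$ shows that $\lambda_0>0$, and $s=(1-\lambda_0)/\lambda_0$ gives $\lambda(1-\lambda)\le\lambda_0(1-\lambda_0)$. Since $\lambda_0\le\lambda\le1/2$, we must have $\lambda_0=\lambda$. Comparing total masses now gives $w'=(1-\lambda)\mu$. ∎

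## 4. A complete class

A *volume profile* is a continuous, strictly increasing function $v$ on an interval $[0,\varepsilon_0]$, with $v(0)=0$ and $v(\varepsilon_0)<1$. Put

$$\mathcal C(v)=\{M\in\mathcal C:\ \mu\{\Delta_M\le t\}\ge v(t)\ \text{ for }0\le t\le\varepsilon_0\},$$

$$\Phi_v(\eta)=\int_0^\eta(\eta-t)^2dv(t)=2\int_0^\eta(\eta-t)v(t)\,dt .$$

Define $I_\lambda(v,\varepsilon)$ by (2) with $\Phi_v$ in place of $\Phi_M$. For $M\in\mathcal C(v)$ we have $\Phi_M\ge\Phi_v$.

The next lemma places a peak where a given design has no more than its average mass.

LEMMA 4. *Let $\nu$ be a finite measure on $X$, and let $x'\in X$, $0<\eta<\varepsilon_0$ and $\delta>0$. There are a continuous function $f\ge0$ and a neighbourhood $G$ of $x'$ such that*

$$\int f^2d\nu\le(1+\delta)\nu(X)\Phi_v(\eta),$$

*and every continuous $M\le f$ which equals $f$ outside $G$ belongs to $\mathcal C(v)$ and has $M^*=\eta$.*

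PROOF. Let $u(x)=\{2\operatorname{dist}(x,\mathbb Z^d)\}^d$, the distance being in the maximum norm. If either $x$ or $z$ is uniform on $X$ and the other is fixed, $u(x-z)$ is uniform on $[0,1]$. Put

$$f_z(x)=\eta-v^{-1}\big(\min\{v(\eta),\ u(x-z)/(1+\delta)\}\big).$$

For $t<\eta$, the event $\eta-f_z(x)\le t$ has measure $\min\{1,(1+\delta)v(t)\}$ in either variable. For $t\ge\eta$ it has measure $1$. Thus $\int f_z(x)^2dz\le(1+\delta)\Phi_v(\eta)$ for every $x$. By Fubini's theorem, $f=f_z$ satisfies the required inequality for some interior point $z\ne x'$. This $z$ is the only maximum point of $f$.

Choose a neighbourhood of $x'$ on which $\eta-f\ge t_0>0$. Shrink it to a neighbourhood $G$ with $\mu(G)\le\min\{\delta v(t_0),\,1-v(\varepsilon_0)\}$. Lowering $f$ on $G$ leaves the sets $\{\Delta\le t\}$ unchanged for $t<t_0$. For $t_0\le t\le\varepsilon_0$, their measure remains at least

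$$\min\{1,(1+\delta)v(t)\}-\mu(G)\ge v(t).\qquad∎$$

THEOREM 3. *In the normal case, for every consistent procedure there is one number $\lambda\in(0,1/2]$ such that*

$$\inf_{M\in\mathcal C(v)}e(M,\varepsilon)\le I_\lambda(v,\varepsilon) \tag{13}$$

*for every volume profile $v$ and every $\varepsilon\in(0,\varepsilon_0)$. The process $\Pi_\lambda$ attains equality for all of them.*

*In particular, the maximum of the left side of* (13) *over consistent procedures is $\Phi_v(\eta^*)$, where $\eta^*$ solves*

$$\eta^*+\Phi_v(\eta^*)^{1/2}=\varepsilon .$$

PROOF. Fix $x'\in X$. Let $w^{(j)}$ be a limit design at $M'_j=-|x-x'|/j$, and let $w$ be a weak limit point of $(w^{(j)})$. Passing to the limit in (8) gives

$$e(M,\varepsilon)\le\int M^2dw\qquad\text{for continuous }M\text{ with }\Delta_M(x')>\varepsilon .$$

Write $w=w'+\lambda_0\delta_{x'}$ with $w'(\{x'\})=0$. The number $\lambda_0$ does not depend on $v$ or $\varepsilon$.

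Let $0<\eta\le\varepsilon<\varepsilon'$, and take $f$ from Lemma 4 with $\nu=w'$. For large $R$ the function

$$M=\min\{f,\ \eta-\varepsilon'+R|x-x'|\}$$

belongs to $\mathcal C(v)$ and has $\Delta_M(x')=\varepsilon'$. Letting $R\to\infty$, we bound the left side of (13) by

$$(1+\delta)(1-\lambda_0)\Phi_v(\eta)+\lambda_0(\varepsilon'-\eta)^2 .$$

It is therefore at most $I_{\lambda_0}(v,\varepsilon)$.

If $0<\lambda_0\le1/2$, take $\lambda=\lambda_0$. If $\lambda_0=0$, the bound is zero and any $\lambda$ will do. If $\lambda_0>1/2$, let $\eta$ be the minimizer in $I_{1/2}(v,\varepsilon)$. It satisfies $\varepsilon-\eta=\int_0^\eta(\eta-t)\,dv(t)$, so $(\varepsilon-\eta)^2\le\Phi_v(\eta)$ by Schwarz's inequality. Using the same $\eta$ in $I_{\lambda_0}$ shows that $I_{\lambda_0}\le I_{1/2}$. This proves (13).

For $\Pi_\lambda$ we have $\lambda_0=\lambda$, and Theorem 1 supplies the reverse inequality.

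Finally, the choice $\eta=\eta^*$ shows that $I_\lambda(v,\varepsilon)\le\Phi_v(\eta^*)$ for all $\lambda$. By convexity, equality holds when $(1-\lambda)\Phi_v'(\eta^*)=2\lambda(\varepsilon-\eta^*)$. ∎

## 5. Convergent designs

In stochastic approximation one usually wants the design points themselves to gather at the maximum point. Remarks 1 and 2 of [2] point out that this conflicts with the need to keep observing everywhere. We now measure the conflict exactly.

Let $N_n$ be integers with $N_n\to\infty$ and $N_n=o(n)$. Call a consistent procedure *$N_n$-convergent* if, for every $M\in\mathcal C$ and every neighbourhood of its maximum point, the probability that at most $N_n$ design points lie outside the neighbourhood tends to $1$. Put

$$\tilde e(M,\varepsilon)=\liminf_{n\to\infty}-\frac{2\sigma^2}{N_n}\log P_M\{L_n>\varepsilon\}.$$

THEOREM 4. a) *Run the process of Section* 1 *with $k=\lfloor N_n/K\rfloor$, where $K$ satisfies* (3) *and $K\log K=o(N_n)$. Under* (1) *it is $N_n$-convergent, and $\tilde e(M,\varepsilon)\ge\Phi_M(\varepsilon)$ for every bounded measurable $M$ and every $\varepsilon>0$.*

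b) *In the normal case every $N_n$-convergent procedure satisfies*

$$\inf_{M\in\mathcal C(v)}\tilde e(M,\varepsilon)\le\Phi_v(\varepsilon)$$

*for every volume profile $v$ and every $\varepsilon\in(0,\varepsilon_0)$. So the process in* a) *is minimax for all of them at once.*

PROOF. a) By the maximal form of Chernoff's inequality, outside an event of probability at most $2Ke^{-k\delta^2/2\tau^2}\to0$, every mean of $l\ge k$ observations of every cube is within $\delta$ of its $\bar M_i$. Greedy steps then choose only cubes with $\bar M_i\ge\max_j\bar M_j-2\delta$. For $M\in\mathcal C$, small $\delta$ and large $n$, these cubes lie in any prescribed neighbourhood of the maximum point. Since $kK\le N_n$, the process is $N_n$-convergent.

Now fix $0<\eta_1<\varepsilon$ and put $c_1=M^*-\eta_1$. By Lemmas 1 and 2, the event $\{L_n>\varepsilon,\ c>c_1\}$ has probability exponentially small in $n$. This is negligible on the scale $N_n$.

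If $c\le c_1$, then for every $i$ there is an $l\ge k$ with $\sum_{j\le l}(y_{ij}-c_1)\le0$. These $K$ events are independent. For a regular cube, with $\theta_i=(\bar M_i-c_1)_+$, condition (1) gives

$$E\exp\{-\theta_i(y_{i1}-c_1)/\sigma^2\}\le q_i:=e^{-\theta_i^2/2\sigma^2}\big(1+\gamma e^{\varepsilon B/\sigma^2}\big).$$

The $i$th event has probability at most $q_i^k$. This is trivial if $q_i>1$, and follows from the maximal inequality for nonnegative supermartingales if $q_i\le1$. Multiplying over the regular cubes, we get

$$P\{c\le c_1\}\le\exp\big[-kK\{\Phi_M(\eta_1)-o(1)\}/2\sigma^2\big].$$

Since $kK\sim N_n$, it remains to let $\eta_1\uparrow\varepsilon$.

b) Let $M'=-\delta|x-x'|$. Choose neighbourhoods $G_n$ shrinking to $x'$ so slowly that, under $M'$, at most $N_n$ design points lie outside $G_n$ with probability tending to $1$. Modify the procedure so that, after $N_n$ such points, every further point outside $G_n$ is replaced by $x'$.

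For the modified procedure under $M'$, let $N_n\nu_n$ be the expected counting measure of the points outside $G_n$. Let $\nu$ be a weak limit point of $(\nu_n)$. Then $\nu(X)\le1$.

Apply Lemma 4 with $\varepsilon<\eta<\varepsilon_0$. Choose a continuous $M$ with $M'\le M\le f$ which equals $M'$ near $x'$ and equals $f$ outside $G$. Then $M\in\mathcal C(v)$ and $\Delta_M(x')=\eta$.

Let $A$ be the event that no replacement occurs and $\int\Delta_M\,d\beta_n>\varepsilon$. We have $P_{M'}(A)\to1$, while $P_M(A)$ is at most the failure probability of the original procedure. For large $n$, $M=M'$ on $G_n$. Hence (9) gives

$$\tilde e(M,\varepsilon)\le\int(M-M')^2d\nu\le\Big[\{(1+\delta)\Phi_v(\eta)\}^{1/2}+\delta\sqrt d\,\Big]^2 .$$

Let $\delta\downarrow0$ and $\eta\downarrow\varepsilon$. ∎

## 6. Estimation of the function and its roots

A fixed design fails because it cannot check a narrow peak that appears in the data. Such checks can also be used to estimate the whole function. The following process compares estimates of different resolutions, as in Lepskii's method [14], but settles each disagreement by new observations. Below, $\|\cdot\|$ is the supremum norm.

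Let $n\ge2$, and let $J$ be the largest integer with $2^{Jd}\le n/2$. Observe each cube of order $J$ exactly $\lfloor n2^{-Jd-1}\rfloor$ times. For $j\le J$, let $\hat M_j$ equal, on each cube of order $j$, the mean of these observations in that cube.

Start with $l=J$, and perform the following step for $j=J-1,\dots,0$.

i) Choose a cube $Q$ of order $l$ on which $|\hat M_l-\hat M_j|$ is largest.

ii) Observe $Q$ a further $\lfloor n2^{-jd-2}\rfloor$ times, and let $\bar y$ be the mean of the new observations.

iii) If $|\bar y-\hat M_j(Q)|\le|\bar y-\hat M_l(Q)|$, replace $l$ by $j$.

The estimate is $\hat M=\hat M_l$ for the final $l$. At most $n$ observations are used.

THEOREM 5. *Let $M$ be bounded and measurable, let* (1) *hold, and let $\omega_p$ be the largest oscillation of $M$ on a cube of order $p$. For every $p\le J$ and every $s>0$,*

$$P\{\|\hat M-M\|>33(\omega_p+s)\}\le8\cdot2^{pd}\exp\Big\{-\frac{ns^2}{16\tau^22^{pd}}\Big\}. \tag{14}$$

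*In particular, $P\{\|\hat M-M\|>\varepsilon\}$ is exponentially small for every continuous $M$ and every $\varepsilon>0$.*

*In the normal case, if an estimate based on a fixed design is consistent in supremum norm at every continuous function, then this probability is exponentially small for no continuous $M$ and no $\varepsilon>0$.*

PROOF. Put $s_j=s2^{-(p-j)d/2}$. Consider the event that, for every $j\le p$, we have $\|\hat M_j-M_j\|\le s_j$ and also, if $j<J$, $|\bar y-M_l(Q)|\le s_j$ in step $j$.

This event imposes at most $4\cdot2^{pd}$ conditions. Each condition of index $j$ concerns a mean of at least $n2^{-jd-3}$ observations, which in step $j$ are independent given the past. So each fails with probability at most $2\exp\{-ns^2/(16\tau^22^{pd})\}$. Assume that none fails, and put $h=\omega_p+s$. Then $\|\hat M_p-M\|\le h$.

After step $p$, or at the start if $p=J$, we have

$$\|\hat M_l-M\|\le5h .$$

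This is clear if $l=p$. Otherwise $l>p$ was retained in step $p$, and so

$$\|\hat M_l-\hat M_p\|\le2|\bar y-\hat M_p(Q)|\le2(s+\omega_p+s)\le4h .$$

If a later step replaces $l$ by $j$, the estimate moves by

$$\|\hat M_l-\hat M_j\|\le2|\bar y-\hat M_l(Q)|\le2(s_j+\|\hat M_l-M_l\|).$$

There is at most one such move with $l>p$. For it $\|\hat M_l-M_l\|\le6h$, so its size is at most $14h$. A move with $l\le p$ has size at most $4s_l$, and $\sum_{l\le p}4s_l\le14s$. The final error is thus at most $33h$, which proves (14).

For continuous $M$, fix $p$ with $\omega_p\le\varepsilon/66$ and take $s=\varepsilon/66$.

For the last assertion, let $w$ be a limit design of the fixed design, and choose $x'$ with $w(\{x'\})=0$. Put $M'=M+(2\varepsilon-R|x-x'|)_+$. The event $\|\hat M-M\|>\varepsilon$ has probability tending to $1$ under $M'$. By (9), its exponent under $M$ is at most $\int(M-M')^2dw$, which tends to $0$ as $R\to\infty$. ∎

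Remark 1. If $M(x)=a$ has a root, a minimizer $\hat x$ of $|\hat M-a|$ satisfies $|M(\hat x)-a|\le2\|\hat M-M\|$. A maximizer of $\hat M$ likewise has loss at most $2\|\hat M-M\|$. So, for continuous $M$, Theorem 5 gives point estimates with exponentially small failure probability in both problems of [1] and [2].

2. If $M$ is Hölder of order $\alpha\le1$, (14) gives an exponent of order at least $\varepsilon^{2+d/\alpha}$ as $\varepsilon\to0$. For $d=1$ this is the minimax order of [11], where the smoothness is known. Here one process attains it for all $\alpha$ and all small $\varepsilon$.

3. The functions $I_\lambda$, $0<\lambda\le1/2$, are distinct, so Theorem 2 implies that no procedure is best for every $M$ and $\varepsilon$. Other procedures may be better than $\Pi_\lambda$ at particular functions.

4. Our processes use the value of $n$, and (1) is stronger than the moment condition of [2]. The upper bounds on exponents apply also to point estimates, but we have attained them only with the distribution $\beta_n$. The best constant for a single point is not determined here.
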